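# On the backward error attainable by matrix-free methods for $A^\top Ax=A^\top b+c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{m\times n}$, with $m\ge n$ and $\|A\|\le1$, be accessible only through $N$ inexact products with $A$ or $A^\top$, of tolerances $\delta_1\le\dots\le\delta_N\le 1$. All other operations are exact. We show that the smallest structured backward error that a deterministic method can guarantee for $A^\top Ax=A^\top b+c$, in all dimensions, is within absolute constants of
$$\bar u=\sum_{k=1}^N\frac{\delta_k}{k(k+1)}+\frac1{N+1}.$$
The proposed method returns an exact solution of the system with $A$ replaced by $A+E$, where $\|E\|_F=O(\bar u)$, and with $b$ and $c$ unchanged. It needs no assumption on the rank or the conditioning of $A$. The lower bound holds for $m=n\ge 9N+6$, even if the order of the products is chosen adaptively. If all products have tolerance $u$, $A$ has full column rank and a bound $\kappa\ge\|A^\dagger\|$ is known, then $O(\kappa\log(1/u))$ products give a backward error $O(u)$. The constants are large and have not been optimized.

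**Key words.** Extended normal equations, backward error, inexact matrix-vector products, least squares, lower bounds.

**AMS subject classifications.** 65F10, 65F20, 65G50, 65Y20.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. This paper concerns the system
$$A^\top Ax=A^\top b+c,\tag{1.1}$$
which contains least squares problems and nonsingular square systems as special cases. We judge a vector $\hat x$ by its structured backward error
$$\eta(\hat x)=\inf\{\|E\|_F:\ (A+E)^\top(A+E)\hat x=(A+E)^\top b+c\}.\tag{1.2}$$

Calandra, Gratton, Riccietti and Vasseur [4] computed the structured condition number of (1.1) and described the perturbations admissible in (1.2). They proposed two iterative methods, CGLS$\epsilon$ and CGLS$I$, whose observed accuracy is close to that of direct methods. As in the analysis of CGLS in [1], their stability argument depends on a condition that is only checked numerically. Two questions remain. Can a method that only multiplies by $A$ and $A^\top$ be proved to make (1.2) small? How many products does this take, and how accurate must they be?

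Three difficulties arise.

First, the same $E$ must appear in $A$ and in $A^\top$, whereas the errors in the two kinds of products are unrelated. Analyses of augmented systems naturally give two different perturbations [2]. For $c=0$ these can be merged [9, Ch. 20]. For $c\ne0$ there is an obstruction: $\eta(\hat x)=\infty$ whenever $c^\top\hat x<-\|b\|^2/4$ (see section 3).

Second, known guarantees for inexact computations involve the conditioning. The backward stable least squares solvers of [7] use a sketched preconditioner and assume numerically full rank. The condition-free backward error rates of [6] concern square systems, chiefly semidefinite ones, and exact products.

Third, the products may have different accuracies. Inexact Krylov methods [3, 8, 15] start with accurate products and relax them as the residual decreases. This gives sufficient conditions for particular methods. The lower bounds of [5, 14] apply to general methods, but count exact products.

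**Contributions.** We answer both questions, up to absolute constants, for deterministic methods in the model where only the products are inexact. The attainable backward error is a weighted mean $\bar u$ of the tolerances (Theorem 2.1). The upper bound holds for all $b$, $c$ and all $A$ with $\|A\|\le1$, even when (1.1) has no solution. For products of one fixed tolerance and a known bound on $\|A^\dagger\|$, we obtain a backward stable method whose number of products has the order of the classical bound for CGLS in exact arithmetic (Theorem 7.2).

**Structure.** Section 2 gives the model and the main result. Section 3 provides a certificate for the backward error. Section 4 treats shifted systems, and section 5 builds the method from them. The lower bound is proved in section 6. Section 7 contains consequences, and section 8 concludes.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $x^\dagger=x^\top/\|x\|^2$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants. We assume throughout that the problem has been scaled so that $\|A\|\le1$.

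## 2. Inexact products and the main result

### 2.1. Two motivating settings

A *product with tolerance* $\delta\in[0,1]$ takes a vector $y$ and returns $Ay+e$ or $A^\top y+e$, as requested, where $\|e\|\le\delta\|y\|$. The error is otherwise arbitrary. It need not be linear in $y$ or reproducible.

This covers products computed in floating point, where $\delta$ is a dimension-dependent multiple of the unit roundoff of the chosen format. It also covers hierarchies of models, where $A$ is replaced by a cheaper operator within distance $\delta$. Both settings are discussed in [8].

### 2.2. The effective unit roundoff

A *budget* is a list $0\le\delta_1\le\dots\le\delta_N\le1$. A method knows $b$, $c$ and the budget. It may use each listed product once, in an order that may depend on earlier answers.

Set $\delta_k=1$ for $k>N$ and $\mathcal N(\delta)=\#\{k:\delta_k<\delta\}$. The *effective unit roundoff* is
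$$\bar u=\sum_{k\ge1}\frac{\delta_k}{k(k+1)}=\int_0^1\frac{d\delta}{1+\mathcal N(\delta)}.\tag{2.1}$$
The two expressions agree because $\sum_{k\ge j}1/(k(k+1))=1/j$. The same identity gives $\delta_j\le j\bar u$.

**Theorem 2.1.** *Let a budget be given.*

1. *There is a deterministic method that, for all $m\ge n$, all $A$ with $\|A\|\le1$, all $b,c$ and all admissible errors, returns $\hat x$ with $\eta(\hat x)\le C\bar u$.*
2. *Let $m=n\ge9N+6$. For every deterministic method there are data with $\|A\|\le1$, $\|A^{-1}\|\le10^5/\bar u$ and $c=0$, and admissible errors, for which the output satisfies $\eta(\hat x)\ge10^{-6}\bar u$. This remains true if $E$ is measured in the spectral norm and relative perturbations of size $10^{-6}\bar u$ are allowed in $b$ and $c$.*

## 3. Backward error analysis

We first show that an extra row with zero data can be absorbed into the matrix.

**Lemma 3.1.** *Let $B\in\mathbb R^{m\times n}$ with $m\ge n$, and suppose that $(B^\top B+ee^\top)x=B^\top b+c$. Then $x$ solves (1.1) for a matrix $B+E$ with $\|E\|_F\le\|e\|$.*

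*Proof.* Let $\xi=e^\top x$. If $\xi=0$, take $E=0$. Otherwise $e\ne0$. The map $(w,\beta)\mapsto B^\top w-\beta e$ from $\mathbb R^{m+1}$ to $\mathbb R^n$ has a nontrivial kernel, so there is a unit vector $w$ with $B^\top w=\beta e$.

Let $r=b-Bx$, so that $B^\top r+c=\xi e$. For $E=twe^\top$,
$$(B+E)^\top(r-Ex)+c=\big[\xi+t(w^\top r-\xi\beta)-\xi t^2\big]e.$$
The roots of the bracket are real and have product $-1$. One of them satisfies $|t|\le1$. ∎

For example, CGLS$\epsilon$ [4] is applied to $(A^\top A+\epsilon^2cc^\top)x_\epsilon=A^\top b+c$. Lemma 3.1 shows that $\eta(x_\epsilon)\le\epsilon\|c\|$, whatever the conditioning.

For $v\in\mathbb R^m$ and $x\in\mathbb R^n$ define
$$\psi(v,x)=v^\top(b-v)+c^\top x.$$
This quantity can be computed without $A$. It vanishes if $x$ solves a perturbed system and $v=b-(A+E)x$. Since $v^\top(b-v)\le\|b\|^2/4$, this explains the obstruction mentioned in section 1.

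**Theorem 3.2.** *Suppose that $x\neq0$, $\psi=\psi(v,x)\ge0$ and $\|v\|^2+\psi>0$. Then*
$$\eta(x)^2\le2\left(\frac{\|b-v-Ax\|^2+\psi}{\|x\|^2}+\frac{\|A^\top v+c\|^2}{\|v\|^2+\psi}\right).\tag{3.1}$$

*Proof.* Append a zero row to $A$ and a zero entry to $b$, giving $\bar A$ and $\bar b$. Put
$$\bar v=(v,\sqrt\psi),\qquad f=\bar b-\bar v-\bar Ax,\qquad g=-c-A^\top v.$$
The definition of $\psi$ gives $\bar v^\top f=g^\top x$. As in [10], let
$$\bar E=fx^\dagger+(\bar v^\dagger)^\top g^\top(I-xx^\dagger).$$
Then $\bar Ex=f$ and $\bar E^\top\bar v=g$, and $\|\bar E\|_F^2$ is at most the parenthesis in (3.1). Thus $x$ solves (1.1) with data $\bar A+\bar E$, $\bar b$, $c$.

Let $E_0$ consist of the first $m$ rows of $\bar E$, and let $e^\top$ be its last row. Lemma 3.1 with $B=A+E_0$ gives $\eta(x)\le\|E_0\|_F+\|e\|\le\sqrt2\|\bar E\|_F$. ∎

## 4. Solution of shifted systems with inexact products

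### 4.1. A multirate iteration

Let
$$M=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix},\qquad(\mu I+M)z_*=f,\qquad\mu>0.$$
The matrix $M$ is skew-symmetric and $\|M\|\le1$. A product with $M$ takes two products of the same tolerance.

The iteration below has the recursive form of the sliding methods of Lan and Ouyang [13] and of Kovalev and Borodich [11], with Tseng's correction [16] at each level. Those methods use exact evaluations of fixed operators, and the bound in [11] loses a factor exponential in the number of levels. Zhang and Jaillet [17] avoid such a loss for a primal-dual method with exact products. Here we must avoid it with errors that are not reproducible.

Fix $L\ge0$ and tolerances $1=\varepsilon_{-1}\ge\varepsilon_0\ge\dots\ge\varepsilon_{L-1}>0$, and let $\gamma_\ell=8\varepsilon_{\ell-1}$. The dyadic subintervals of $R=\{1,\dots,2^L\}$ of length $2^\ell$ have *level* $\ell$. The parent of $I$ is $I^+$, and $\gamma_I$ is the weight of the level of $I$. Each level stores one vector $a_\ell$, initially zero.

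**Algorithm 4.1** (sweep of an interval $I$ of level $\ell$).

1. Set $a_I=a_\ell$. Compute $p_I\approx M(a_I-a_{I^+})$ with tolerance $\varepsilon_\ell$.
2. If $I=\{t\}$, set $\bar s_I=0$ and define $z_t$ by
$$\mu z_t+\sum_{J\ni t}\big[p_J+\gamma_J(z_t-a_J)\big]=f.\tag{4.1}$$
Otherwise sweep the two halves $J$ of $I$ in order, and let $\bar s_I$ be the mean of their vectors $s_J$.
3. Let $z_I$ be the mean of $z_t$ over $I$. Compute $q_I\approx M(z_I-a_I)$ with tolerance $\varepsilon_\ell$, and set $s_I=p_I+q_I$.
4. Replace $a_\ell$ by $a_I'=z_I-(q_I-\bar s_I)/\gamma_\ell$.

We sweep $R$ with $p_R=0$ and stop as soon as $z_R$ is known. Level $\ell<L$ uses $2^{L-\ell+2}$ products with $A$ or $A^\top$.

**Theorem 4.1.** *For all admissible errors,*
$$\|f-(\mu I+M)z_R\|\le16\sum_{\ell=0}^L2^{\ell-L}\varepsilon_{\ell-1}\,\|z_*\|.$$

*Proof.* For the analysis, complete the sweep of $R$ with the exact product $q_R=Mz_R$, and put $\varepsilon_L=0$. Below, $a_\ell$ denotes the final value. By step 4,
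$$p_I+\gamma_I(z_I-a_I)=\gamma_I(a_I'-a_I)+s_I-\bar s_I.\tag{4.2}$$
Sum (4.1) over $t$ and use (4.2). The terms $|I|(s_I-\bar s_I)$ telescope to $2^LMz_R$, so
$$f-(\mu I+M)z_R=\sum_\ell2^{\ell-L}\gamma_\ell a_\ell.\tag{4.3}$$

Next take the inner product of (4.1) with $z_t-z_*$ and sum over $t$. With $V_I=\sum_{t\in I}\|z_t-z_I\|^2$, and after dropping $\mu\sum_t\|z_t-z_*\|^2$, we obtain
$$\sum_I\Big(|I|\langle\gamma_I(a_I'-a_I)+s_I-\bar s_I,\,z_I-z_*\rangle+\gamma_IV_I\Big)\le2^L\langle Mz_*,z_R-z_*\rangle.\tag{4.4}$$
For $J\ne R$ let $e_J=s_J-M(z_J-a_{J^+})$. Regrouping by parents gives
$$\sum_I|I|\langle s_I-\bar s_I,z_I-z_*\rangle=2^L\langle Mz_R,z_R-z_*\rangle+\sum_{J\ne R}|J|\langle s_J,z_J-z_{J^+}\rangle.$$
By skew-symmetry, the first term on the right equals the right side of (4.4). In the second, $s_J$ may be replaced by $e_J$, because $M$ is skew-symmetric and $z_J-z_{J^+}$ sums to zero over two siblings. Also,
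$$2\langle a_I'-a_I,z_I-z_*\rangle=\|a_I'-z_*\|^2-\|a_I-z_*\|^2+\|z_I-a_I\|^2-\|q_I-\bar s_I\|^2/\gamma_I^2.$$
Let $d_{-1}=0$ and, summing over the intervals of level $\ell$,
$$d_\ell^2=\sum_I\sum_{t\in I}\|z_t-a_I\|^2=\sum_I\big(V_I+|I|\,\|z_I-a_I\|^2\big).$$
Then (4.4) yields
$$\frac12\sum_\ell2^\ell\gamma_\ell\big(\|a_\ell-z_*\|^2-\|z_*\|^2\big)+\frac12\sum_\ell\gamma_\ell d_\ell^2\le\sum_I\frac{|I|\,\|q_I-\bar s_I\|^2}{2\gamma_I}+\sum_{J\ne R}|J|\,\|e_J\|\,\|z_J-z_{J^+}\|.\tag{4.5}$$

For vectors indexed by the intervals of level $\ell$, write $[y]_\ell^2=\sum_I|I|\,\|y_I\|^2$. At a level $\ell<L$,
$$\|e_J\|\le\varepsilon_\ell\big(2\|z_J-a_J\|+\|z_J-a_{J^+}\|\big).$$
Convexity therefore gives $[e]_\ell\le\varepsilon_\ell(2d_\ell+d_{\ell+1})$ and $[z_J-z_{J^+}]_\ell\le d_{\ell+1}$.

For $\ell\ge1$, the vector $\bar s_I-M(z_I-a_I)$ is the mean of $e_J$ over the children of $I$. Hence
$$[q-\bar s]_\ell\le\varepsilon_\ell d_\ell+[e]_{\ell-1}\le2\varepsilon_{\ell-1}(d_{\ell-1}+d_\ell).$$
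The final bound also holds for $\ell=0$, since $\|M\|\le1$. The right side of (4.5) is thus at most
$$\sum_\ell\varepsilon_{\ell-1}\big(\tfrac32d_{\ell-1}^2+\tfrac52d_\ell^2\big)\le4\sum_\ell\varepsilon_{\ell-1}d_\ell^2=\frac12\sum_\ell\gamma_\ell d_\ell^2.$$
So the mean of $\|a_\ell-z_*\|^2$ with weights $2^\ell\gamma_\ell$ is at most $\|z_*\|^2$. The corresponding mean of the $a_\ell$ has norm at most $2\|z_*\|$, and (4.3) gives the result. ∎

### 4.2. Sharing the budget

For $w=(v,x)$ and $\rho=(f,g)$ in $\mathbb R^m\times\mathbb R^n$, define
$$T_\mu w=(v+Ax,\ \mu^2x-A^\top v),\qquad\|w\|_\mu^2=\|v\|^2+\mu^2\|x\|^2,\qquad\|\rho\|_{\mu*}^2=\|f\|^2+\|g\|^2/\mu^2.$$
The equation $T_\mu w=\rho$ is the same as $(\mu I+M)(v/\mu,x)=(f,g/\mu)$. Since $M$ is skew-symmetric,
$$\|w\|_\mu\le\|T_\mu w\|_{\mu*}.\tag{4.6}$$
A call $\mathrm{Solve}(\mu,\alpha;\rho)$ returns a vector $\hat w$ such that
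$$\|\rho-T_\mu\hat w\|_{\mu*}\le(\alpha/\mu)\,\|T_\mu^{-1}\rho\|_\mu.\tag{4.7}$$
By (4.6), the right side also bounds $\|\hat w-T_\mu^{-1}\rho\|_\mu$. We call $1/\alpha$ the *price* of the call.

**Lemma 4.2.** *Any adaptively chosen sequence of calls with total price at most $1/(1536\,\bar u)$ can be carried out within the budget, without using its first eight products.*

*Proof.* For $i\ge1$, let group $i$ consist of the $2^{i-1}$ indices $2^{i-1}<k\le2^i$. Their tolerances are at most $\beta_i=\max(\delta_{2^i},\bar u)$. The weights in (2.1) for $2^i\le k<2^{i+1}$ add up to $2^{-i-1}$, so $\sum_i2^{-i}\beta_i\le3\bar u$.

For a given call, let $j\ge0$ be the largest integer with $768\cdot2^j\bar u\le\alpha$. Let $L\ge0$ be the smallest integer with $\beta_{L+j+4}=1$, and take $\varepsilon_\ell=\beta_{L-\ell+j+3}$. The factor in Theorem 4.1 is at most $16\cdot2^{j+4}\cdot3\bar u\le\alpha$, which gives (4.7).

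The call uses only groups with $i\ge4$ and $\beta_i<1$, which lie within the budget. From each it takes a fraction $2^{-j}\le1536\,\bar u/\alpha$. These fractions add up to at most one over all calls. ∎

## 5. Proposed iterative solution method

The method solves a shifted problem and then corrects the result so that Theorem 3.2 applies. The right shift depends on the solution. Since the budget may contain only a few accurate products, the search for this shift must cost no more than a bounded number of accurate solves.

### 5.1. How to choose the shift

Assume that $h=A^\top b+c\ne0$. Let $w_\mu=(r_\mu,x_\mu)=T_\mu^{-1}(b,c)$, so that $(A^\top A+\mu^2I)x_\mu=h$ and $r_\mu=b-Ax_\mu$. Define
$$G(\mu)=\mu^2\|x_\mu\|,\qquad W(\mu)=\|w_\mu\|_\mu,\qquad\varphi(\mu)=G(\mu)/W(\mu)\in(0,\mu].$$
We look for a shift with $\varphi(\mu)\asymp\bar u$.

**Lemma 5.1.** *For $0<\nu\le\mu$,*
$$\left|\frac{W(\nu)}{W(\mu)}-1\right|\le\frac{2\varphi(\mu)}\nu,\qquad\varphi(\nu)\ge\frac12\Big(\frac\nu\mu\Big)^3\varphi(\mu).$$

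*Proof.* We have $T_\nu(w_\nu-w_\mu)=(0,(\mu^2-\nu^2)x_\mu)$, so $\|w_\nu-w_\mu\|_\nu\le G(\mu)/\nu$ by (4.6). Also $W(\mu)-G(\mu)/\mu\le\|w_\mu\|_\nu\le W(\mu)$. These give the first claim and the bound $W(\nu)\le2(\mu/\nu)W(\mu)$. The second claim follows because $\|x_\nu\|\ge\|x_\mu\|$. ∎

Fix $\theta=10^{-2}$ and $c_0=10^{-7}$. An *estimate at $\mu$* is the result $\hat w=(\hat v,\hat x)$ of $\mathrm{Solve}(\mu,\alpha;(b,c))$ with $\alpha\le\theta\varphi(\mu)$. It satisfies $\|\hat w-w_\mu\|_\mu\le\theta\mu\|x_\mu\|$. Hence
$$\|\hat x-x_\mu\|\le\theta\|x_\mu\|,\qquad0.98\,\varphi(\mu)\le\hat\varphi:=\frac{\mu^2\|\hat x\|}{\|\hat w\|_\mu}\le1.03\,\varphi(\mu).\tag{5.1}$$

**Lemma 5.2.** *Given an estimate at $\mu$, calls of total price at most $21/\varphi(\mu)$ produce a shift $\mu^+$ with $c_0\hat\varphi\le\varphi(\mu^+)\le\varphi(\mu)/2$.*

*Proof.* Write $G$, $W$, $\varphi$ for the values at $\mu$. For $\nu=\mu/2,\mu/4,\dots$, as long as $\nu\ge10\hat\varphi$, let $\hat d$ be the second block of
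$$\mathrm{Solve}\big(\nu,\theta\nu;(0,(\mu^2-\nu^2)\hat x)\big).$$
Let $\mu^+$ be the first $\nu$ that passes the test $\nu^2\|\hat x+\hat d\|\le\mu^2\|\hat x\|/4$. If none does, let $\mu^+=\hat\varphi/3$. The prices form a geometric series with sum at most $21/\varphi$.

We have $x_\nu=Qx_\mu$, where $Q=I+(\mu^2-\nu^2)(A^\top A+\nu^2I)^{-1}$ and $\|Q\|\le\mu^2/\nu^2$. By (4.6), (4.7) and (5.1),
$$\nu^2\|\hat x+\hat d-x_\nu\|\le\theta\mu^2\|\hat x\|+\theta G\le0.021\,G.$$
So a shift that passes has $G(\nu)\le0.28\,G$, and a shift that fails has $G(\nu)\ge G/5$. By Lemma 5.1, every tested shift has $|W(\nu)/W-1|\le0.21$. If a shift passes, it follows that $\varphi(\mu^+)\le\varphi/2$. If none passes, then $\varphi(\mu^+)\le\mu^+\le\varphi/2$.

Let $\nu_0$ be the last shift that failed, or $\mu$ if none failed. Then $\varphi(\nu_0)\ge\varphi/7$ and $\nu_0/60\le\mu^+\le\nu_0$. Lemma 5.1 gives $\varphi(\mu^+)\ge\varphi/(14\cdot60^3)\ge c_0\hat\varphi$. ∎

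### 5.2. Restoring the structure

**Lemma 5.3.** *Suppose that an estimate at $\mu$ has been computed with parameter $\alpha$. Two products of tolerance at most $\alpha$, and at most two further calls with the same $\mu$ and $\alpha$, produce a vector whose backward error is at most $C\varphi(\mu)$.*

*Proof.* Write $\varphi=\varphi(\mu)$, $W=W(\mu)$, $X=\|x_\mu\|$ and $s=\varphi/\mu\le1$. Then
$$\mu X=sW,\qquad\varphi X=s^2W,\qquad\varphi W=\mu^2X.$$
If a pair $w=(v,x)$ has residual $(e_1,e_2)=(b,c)-T_\mu w$, then
$$b-v-Ax=e_1,\qquad A^\top v+c=e_2+\mu^2x,\qquad\psi(w)=\mu^2\|x\|^2+v^\top e_1+x^\top e_2.\tag{5.2}$$

*Refinement.* Evaluate the residual of $\hat w$ with the two products, and call the result $\hat\rho$. The errors in its two blocks are at most $1.01\theta\varphi X$ and $1.01\theta\varphi W$. Their joint $\mu*$-norm is at most $\theta s\|\hat w\|_\mu$, so $\|\hat\rho\|_{\mu*}\le2.01\theta sW$.

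Let $w=(v,x)=\hat w+\mathrm{Solve}(\mu,\alpha;\hat\rho)$. This call leaves a residual of $\mu*$-norm at most $2.01\theta^2s^2W$. Therefore
$$\|e_1\|\le0.02\,\varphi X,\qquad\|e_2\|\le0.02\,\varphi W,\qquad\|w-w_\mu\|_\mu\le0.04\,\mu X,$$
where the last bound uses (4.6). By (5.2),
$$\tfrac12\mu^2\|x\|^2\le\psi(w)\le\tfrac32\mu^2\|x\|^2.$$

*Case $\hat\varphi\ge\mu/20$.* Return $x$. We have $\psi\le C\varphi^2\|x\|^2$, $\|v\|^2+\psi\ge0.4W^2$ and $\|A^\top v+c\|\le1.06\,\varphi W$. Theorem 3.2 gives $\eta(x)\le C\varphi$.

*Case $\hat\varphi<\mu/20$.* Now $s\le0.052$ and $0.99W\le\|v\|\le1.01W$. We move $w$ until $\psi$ vanishes. Put
$$k=\frac{3\mu^2\|x\|^2}{\|v\|^2}\,v,\qquad d=\mathrm{Solve}(\mu,\alpha;(k,0)),\qquad(v_t,x_t)=w+td.$$
Then $\|k\|\le3.3s^2W$ and $\|d\|_\mu\le3.4s^2W$. For $0\le t\le1$ it follows that
$$0.78X\le\|x_t\|\le1.22X,\qquad\|v_t-v\|\le0.01W.$$
The residual of $(v_t,x_t)$ has the form $(-tk+e_1',e_2')$, with $\|e_1'\|\le0.03\,\varphi X$ and $\|e_2'\|\le0.03\,\varphi W$. Since $v_1^\top k\ge2.7\mu^2X^2$, (5.2) gives
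$$\psi(v_1,x_1)\le(1.49-2.7+0.07)\mu^2X^2<0.$$
The quadratic $t\mapsto\psi(v_t,x_t)$ thus has a root in $(0,1)$, which can be found without further products. Return $x_t$ for this root. We have
$$\|b-v_t-Ax_t\|\le3.4\,\varphi X,\qquad\|A^\top v_t+c\|\le1.25\,\varphi W,\qquad\|v_t\|\ge0.98W.$$
Theorem 3.2 gives $\eta(x_t)\le C\varphi$. ∎

### 5.3. The method

**Algorithm 5.1** (with a parameter $\lambda>0$).

1. Compute $\hat h\approx A^\top b+c$ with tolerance $\delta_1$. If $\|\hat h\|\le\lambda\|b\|$, return $0$.
2. Set $\mu=\max(1,\lambda)$ and $\alpha=\theta\lambda/6$. Compute an estimate at $\mu$.
3. While $\hat\varphi>\lambda$: replace $\mu$ by the shift $\mu^+$ of Lemma 5.2, set $\alpha=\theta c_0\hat\varphi$, and compute a new estimate.
4. Return the vector of Lemma 5.3, using the products of tolerances $\delta_2$ and $\delta_3$.

If $N<3$, a missing product has tolerance one and is replaced by the zero vector.

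*Proof of Theorem 2.1, part 1.* Take $\lambda=C_1\bar u$, with $C_1$ a large absolute constant.

Suppose that step 1 returns $0$. Then $\|h\|\le2\lambda\|b\|$. Either $b=c=0$ and $\eta(0)=0$, or $E=-bh^\top/\|b\|^2$ shows that $\eta(0)\le2\lambda$.

Otherwise $\|h\|>\lambda\|b\|/2$. At the initial shift, $G(\mu)\ge\|h\|/2$ and $W(\mu)\le\|b\|+\sqrt2\mu\|x_\mu\|$. Hence $1/\varphi(\mu)\le4/\lambda+\sqrt2/\mu\le6/\lambda$, and step 2 does produce an estimate. By Lemma 5.2, so does every pass of step 3.

Each pass starts with $\varphi(\mu)\ge\lambda/1.03$, has price at most $C/\varphi(\mu)$, and at least halves $\varphi$. The loop therefore ends, with total price at most $C/\lambda$. On exit, $\varphi(\mu)\le\lambda/0.98$ and $\alpha\ge\theta c_0\lambda$, so step 4 also has price at most $C/\lambda$.

These constants do not depend on $C_1$. For large $C_1$, Lemma 4.2 provides all the calls, and $\delta_2\le\delta_3\le3\bar u\le\alpha$. Lemma 5.3 gives a backward error at most $C\lambda$. ∎

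## 6. Lower bound for deterministic methods

As in the classical argument [14], an adversary reveals a chain, one link per product. The additional idea is to modify the part already revealed, within the tolerances of past answers, so that more of the solution lies beyond it. The gains obtained at different levels of accuracy add up to a multiple of (2.1).

### 6.1. Segments

The building block is a difference operator with the summation by parts property [12].

**Definition 6.1.** A *segment of delay $\tau$* consists of a Euclidean space, a skew-symmetric operator $S$, orthonormal vectors $e^-,e^+$ called ports, and vectors $p,q$. The components of $p$ along $(e^-,e^+)$ are $(1,1)$, and those of $q$ are $(-1,1)$. With $D=S+\frac12(e^+e^{+\top}-e^-e^{-\top})$, we require
$$\|p\|^2=\|q\|^2=\tau,\qquad p^\top q=0,\qquad Dp=0,\qquad Dq=2p/\tau.$$

Necessarily $\tau\ge2$. The *elementary segment* has dimension two, $S=\frac12(e^-e^{+\top}-e^+e^{-\top})$ and $\tau=2$.

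The *chain* of segments $1,\dots,k$ is their direct sum, with ports $e_1^-,e_k^+$ and operator
$$S=\bigoplus_jS_j+\frac12\sum_{j<k}\big(e_j^+e_{j+1}^{-\top}-e_{j+1}^-e_j^{+\top}\big).$$
Its operator $D$ is defined as above. For $a=(a_0,\dots,a_k)$, let
$$X(a)=\bigoplus_j\Big(\frac{a_{j-1}+a_j}2\,p_j+\frac{a_j-a_{j-1}}2\,q_j\Big).$$
This vector has the same component $a_j$ along $e_j^+$ and $e_{j+1}^-$. Hence
$$DX(a)=\bigoplus_j\frac{a_j-a_{j-1}}{\tau_j}\,p_j,\qquad X(a)^\top X(a')=\sum_j\frac{\tau_j}2\big(a_{j-1}a'_{j-1}+a_ja'_j\big).\tag{6.1}$$

**Lemma 6.2.** *Let $\tau=\sum_j\tau_j$. By adding two coordinates and a skew-symmetric perturbation $E$, a chain can be made a segment of delay $\tau'$ with the same ports, in each of the following cases:*

- *(a) $\tau'=\tau$, with $E=0$;*
- *(b) $k=2$ and $\tau'=\tau-g$, where $0\le g<\min(\tau_1,\tau_2)$, with $\|E\|\le5g/(\tau_1\tau_2)$;*
- *(c) $k\ge2$ and $\tau'=\max(\tau_1,\tau_k)$, with $\|E\|\le4/\min(\tau_1,\tau_k)$.*

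*Proof.* Suppose that $\tilde p=X(a)$ and $\tilde q=X(a')$ have the required port components and a Gram matrix $\preceq\tau'I_2$. Extend them on two new coordinates to vectors $p,q$ with Gram matrix $\tau'I_2$, and extend $S$ by zero. Let
$$P=[p,\ q],\qquad Z=[-Dp,\ 2p/\tau'-Dq].$$
Since $D+D^\top=e^+e^{+\top}-e^-e^{-\top}$, we have $p^\top Dp=q^\top Dq=0$ and $p^\top Dq+q^\top Dp=2$. So $P^\top Z$ is skew-symmetric, and therefore so is
$$E=\big(ZP^\top-PZ^\top(I-PP^\top/\tau')\big)/\tau'.$$
As $EP=Z$, the operator $S+E$ defines a segment of delay $\tau'$. Moreover,
$$\|E\|\le\frac{2\|Z\|_F}{\sqrt{\tau'}},\qquad\|Z\|_F^2=\|D\tilde p\|^2+\|D\tilde q\|^2-\frac{4(1-\tilde q^\top D\tilde p)}{\tau'}.$$
It remains to choose $a$ and $a'$, and to apply (6.1).

(a) Take $a_j=1$ and $a'_j=-1+2(\tau_1+\dots+\tau_j)/\tau$. Then $\tilde p\perp\tilde q$, $\|\tilde q\|^2\le\|\tilde p\|^2=\tau$ and $Z=0$.

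(b) Let $y=(1-2g/\tau)^{1/2}$ and $y'=(\tau_1-\tau_2)/(\tau y)$, so that $|y'|\le y\le1$. Take $a=(1,y,1)$ and $a'=(-1,y',1)$. Then $\tilde p\perp\tilde q$ and $\|\tilde q\|^2\le\|\tilde p\|^2=\tau'$. With $K=\tau/(\tau_1\tau_2)$,
$$\|D\tilde p\|^2=(1-y)^2K,\qquad\|D\tilde q\|^2=\frac4\tau+(1-y)^2y'^2K,\qquad\tilde q^\top D\tilde p=1-y.$$
Since $\tau'=\tau(1+y^2)/2\ge\tau/2$ and $K\ge4/\tau$,
$$\|Z\|_F^2=(1-y)^2\big[(1+y'^2)K+2/\tau'\big]\le3(1-y)^2K.$$
The bound follows from $1-y\le2g/\tau\le g/\sqrt{\tau_1\tau_2}$.

(c) Take $a=(1,0,\dots,0,1)$ and $a'=(-1,0,\dots,0,1)$. The Gram matrix has eigenvalues $\tau_1$ and $\tau_k$, and $\tilde q^\top D\tilde p=1$. Hence $\|Z\|_F^2=2/\tau_1+2/\tau_k$. ∎

**Lemma 6.3.** *Let $\omega>0$, and suppose that $\omega\tau_j\le1/16$ for all $j$. By adding at most six coordinates and a skew-symmetric perturbation of norm at most $64\omega$, the chain can be made a segment with*
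$$\omega\tau'<1,\qquad\frac{\tau'}{1-\omega\tau'}\le\sum_j\frac{\tau_j}{1-\omega\tau_j}.$$
*For $k=1$ nothing is changed.*

*Proof.* Assume $k\ge2$. Put $\xi_j=\omega\tau_j$, $\Xi=\sum_j\xi_j$, $y_j=\xi_j/(1-\xi_j)$ and $Y=\sum_jy_j$. We need $\omega\tau'\le Y/(1+Y)$.

Suppose that $\Xi\ge1/4$. Take the shortest initial run and the shortest final run on which the $\xi_j$ sum to at least $1/16$. Both sums are below $1/8$, so the runs are disjoint. Make each run a segment by (a), then apply (c). The perturbation has norm at most $64\omega$, and $\omega\tau'<1/8\le Y/(1+Y)$.

Suppose that $\Xi<1/4$. Choose an index $i$ such that the sums strictly to its left and strictly to its right are both at most $\Xi/2$. Let $\zeta>0$ be the larger of these sums. By (a), make one segment of that side and another of the rest. Then apply (b) with $\omega g=4\zeta\Xi<\zeta$. The perturbation has norm at most $20\omega\Xi/(\Xi-\zeta)\le40\omega$. Finally, since $y_l/(1+Y)\le\xi_l$,
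$$\frac Y{1+Y}=\sum_j\xi_j\Big(1-\sum_{l\ne j}\frac{y_l}{1+Y}\Big)\ge\Xi-(\Xi^2-\xi_i^2)\ge\Xi-4\zeta\Xi=\omega\tau'.\qquad∎$$

### 6.2. Proof of Theorem 2.1, part 2

We may assume that the method uses all its products. Let $\vartheta_t$ be the tolerance of the $t$-th product requested. We first construct the matrix from this sequence, and then show that the answers can be given as the sequence unfolds.

*The chain.* Start with the chain of elementary segments $0,\dots,N$. Its operator is tridiagonal, with norm at most one. Link $t$ joins segments $t-1$ and $t$. For $\ell\ge0$, cut the links with $\vartheta_t<16^{1-\ell}$ and call the resulting runs *$\ell$-blocks*. Their number $n_\ell$ depends only on the budget.

Let $\omega_\ell=16^{-\ell}/4$. The $0$-blocks are elementary, so they satisfy $\omega_0\tau<1$. For $\ell=1,\dots,L$, make each $\ell$-block a segment by applying Lemma 6.3, with $\omega=\omega_\ell$, to its $(\ell-1)$-blocks. This is allowed because $\omega_{\ell-1}\tau<1$ implies $\omega_\ell\tau<1/16$. The perturbations of level $\ell$ act on orthogonal spaces, so their sum has norm at most $16^{1-\ell}$. Finally, join the $L$-blocks by Lemma 6.2(a). Denote the data of the resulting segment by $S$, $e^\pm$, $p$, $\tau$.

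*Its delay.* Let $\Psi_\ell=\sum_B\tau_B/(1-\omega_\ell\tau_B)$, where $B$ runs over the $\ell$-blocks, and let $\Delta_\ell=\omega_\ell-\omega_{\ell+1}$. Replacing $\omega_\ell$ by $\omega_{\ell+1}$ changes a term $y$ of this sum into $y/(1+\Delta_\ell y)$, which is concave in $y$. By Lemma 6.3 and Jensen's inequality,
$$\frac1{\Psi_{\ell+1}}\ge\frac1{\Psi_\ell}+\frac{\Delta_\ell}{n_\ell}.$$
For $\ell\ge2$, the interval $[16^{1-\ell},16^{2-\ell}]$ has length $1024\Delta_\ell$, and $1+\mathcal N(\delta)\ge n_\ell$ on it. Thus (2.1) gives $\sum_\ell\Delta_\ell/n_\ell\ge\bar u/1024$. For a large $L$, depending only on the budget, we obtain $\tau\le\Psi_L\le2^{11}/\bar u$. Set $\sigma=2^{-15}\bar u$, so that $\sigma\tau\le1/16$.

*The problem.* Add one more coordinate $e_*$, put $\pi_*=\sqrt{3\tau}$, and let
$$A_0=S+\frac{e^+e_*^\top-e_*e^{+\top}}{2\pi_*}+\frac{e^-e^{-\top}}2+\frac{e_*e_*^\top}{2\pi_*^2}.$$
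The coordinates will be embedded as orthonormal vectors of $\mathbb R^n$, with $A_0$ extended by zero. Take
$$A=(A_0+\sigma I)/3,\qquad b=e^-/3,\qquad c=0.$$
We have $\|S\|\le1+16/15$ and $\|A_0\|<2.8$, so $\|A\|\le1$. Since $A_0+A_0^\top\succeq0$, we also have $\sigma_{\min}(A)\ge\sigma/3\ge10^{-5}\bar u$.

*The answers.* Embed segment $0$ at the start, which fixes $b$. When product $t$ is requested, $\vartheta_t$ becomes known. All blocks ending at segment $t-1$, and their perturbations, are then determined. Embed their new coordinates and those of segment $t$, orthogonally to all earlier coordinates and to all vectors submitted so far. Answer with the terms of $A$, or of $A^\top$, that are determined at this point. These include $\sigma I/3$.

The omitted terms annihilate the submitted vector, except for the perturbations of blocks that contain link $t$. Such blocks occur only at levels with $16^{1-\ell}\le\vartheta_t$. Their total contribution to $A$ has norm at most $\frac13\cdot\frac{16}{15}\vartheta_t$, so the answer is admissible.

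Once the method returns $\hat x$, embed the remaining coordinates in the same way and also orthogonally to $\hat x$. In particular $e_*\perp\hat x$. There are at most $N$ nontrivial uses of Lemma 6.3, hence at most $8N+5$ coordinates. With the $N$ submitted vectors and $\hat x$, dimension $9N+6$ suffices.

*The error.* Let $x=A^{-1}b$ and $\bar p=p+\pi_*e_*$, so that $\|\bar p\|^2=4\tau$. From $Sp=(e^--e^+)/2$ we get
$$A_0\bar p=e^-,\qquad A_0^\top\bar p=e_*/\pi_*.$$
The first identity gives $A_0(\bar p-x)=\sigma x$. Hence $x^\top(\bar p-x)\ge0$ and $\|x\|\le\|\bar p\|$. The second gives
$$1=\bar p^\top(A_0+\sigma I)x=e_*^\top x/\pi_*+\sigma\bar p^\top x.$$
Therefore
$$\|\hat x-x\|\ge e_*^\top x\ge\sqrt{3\tau}\,(1-4\sigma\tau)>\|x\|/2.$$

Suppose now that $\hat x$ solves (1.1) with data $A+E$, $b+f$, $0$, where $\|E\|\le\sigma/18$ and $\|f\|\le\sigma\|b\|/18$. Then $A+E$ is nonsingular, so $(A+E)(\hat x-x)=f-Ex$. This gives $\|\hat x-x\|\le\frac25\|x\|$, a contradiction. Since $\sigma/18>10^{-6}\bar u$, the proof is complete. ∎

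## 7. Consequences

### 7.1. Forward error

Let $A$ have full column rank, with solution $x$, residual $r=b-Ax$ and $\kappa=\|A^\dagger\|$. If $E$ is admissible in (1.2), then
$$(A+E)^\top(A+E)(\hat x-x)=E^\top r-(A+E)^\top Ex.$$
When $\kappa\bar u$ is below a small absolute constant, Algorithm 5.1 therefore satisfies
$$\|\hat x-x\|\le C\bar u\,\big(\kappa\|x\|+\kappa^2\|r\|\big).$$
This is a rigorous bound of the form suggested by the first order analysis in [4], with $\bar u$ in the role of the machine precision.

### 7.2. Cost of a prescribed backward error

With $N$ exact products, $\bar u=1/(N+1)$. The budget $\delta_k=(k/N)^2$ has $\bar u\le2/N$ and $\sum_k\log_2(1/\delta_k)<3N$. So fewer than three bits of accuracy per product, on average, give the same order of worst-case backward error as exact products.

**Corollary 7.1.** *Fix $\gamma>0$, and let a product of tolerance $\delta$ cost $\delta^{-\gamma}$. As $\epsilon\to0$, the least cost of a budget with which a deterministic method guarantees $\eta\le\epsilon$ in all dimensions has exact order*
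$$\epsilon^{-1}\ \ (\gamma<1),\qquad\epsilon^{-1}\log^2(1/\epsilon)\ \ (\gamma=1),\qquad\epsilon^{-\gamma}\ \ (\gamma>1),$$
*with constants depending only on $\gamma$.*

*Proof.* By Theorem 2.1, the requirement is $\bar u=O(\epsilon)$. For the upper bounds take $\delta_k=(k/N)^a$.

- If $\gamma<1$, choose $1<a<1/\gamma$. Then $\bar u=O(1/N)$ and the cost is $O(N)$.
- If $\gamma=1$, choose $a=1$. Then $\bar u=O(N^{-1}\log N)$ and the cost is $O(N\log N)$.
- If $\gamma>1$, choose $1/\gamma<a<1$. Then $\bar u=O(N^{-a})$ and the cost is $O(N^{a\gamma})$.

For $\gamma\ne1$, the lower bounds follow from $N+1\ge1/\bar u$ and $\delta_1\le\bar u$. For $\gamma=1$, combine the first of these with the Cauchy–Schwarz inequality
$$\bar u\sum_{k\le N}\frac1{\delta_k}\ge\Big(\sum_{k\le N}\frac1{k+1}\Big)^2.\qquad∎$$

### 7.3. Products of fixed tolerance

For well-conditioned matrices, far fewer than $1/u$ products are needed.

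**Theorem 7.2.** *Let all products have tolerance $u\in(0,1/2]$. A backward error $\eta\le Cu$ can always be attained with $O(1/u)$ products. If $A$ has full column rank and a bound $\kappa\ge\|A^\dagger\|$ is known, it can be attained with $O(\kappa\log(1/u))$ products.*

*Proof.* The first claim is Theorem 2.1 with $N=\lceil1/u\rceil$. It implies the second unless $\kappa u$ is below a small absolute constant, which we now assume. Let $\sigma=1/\kappa$.

*Step 1: for $u\le\mu\le1$, a call $\mathrm{Solve}(\mu,C_2u;\rho)$ takes $O(\min(\kappa,1/\mu)\log(1/u))$ products, for an absolute constant $C_2$.*

Let $\nu=\max(\mu,\sigma/16)$. The second block of $T_\nu^{-1}(f,g)$ has norm at most $\|f\|/\sigma+\|g\|/\sigma^2$. Hence $I-T_\mu T_\nu^{-1}$ has norm at most $1/8$ with respect to $\|\cdot\|_{\nu*}$. It follows that $\|T_\mu^{-1}\rho\|_\nu\le2\|\rho\|_{\nu*}$. It also follows that $\mathrm{Solve}(\nu,\nu/16;\cdot)$, used as an approximate inverse of $T_\mu$, reduces the $\nu*$-norm of the residual by a factor of at least four. By Lemma 4.2, this call takes $O(1/\nu)$ products.

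Use it in iterative refinement for $w=T_\mu^{-1}\rho$, starting from zero, and put $\zeta=u/\nu$. Let $R_j$ be the $\nu*$-norm of the $j$-th true residual. That residual is evaluated with an error at most $\zeta(\|w\|_\nu+2R_j)$. Thus
$$R_{j+1}\le R_j/2+2\zeta\|w\|_\nu,\qquad R_0\le2\|w\|_\nu/\nu.$$
After $\lceil\log_2(2/u)\rceil$ steps, we have an iterate $w'$ with residual at most $5\zeta\|w\|_\nu$. This settles the case $\nu=\mu$.

If $\nu>\mu$, evaluate the residual of $w'$, apply the whole procedure to it, and add the result to $w'$. The norms with indices $\mu$ and $\nu$ differ by a factor of at most $\nu/\mu$. In particular $\zeta\|w\|_\nu\le(u/\mu)\|w\|_\mu$, and so $\|w'\|_\mu\le C\|w\|_\mu$. The final residual has $\mu*$-norm at most
$$\frac u\mu\|w'\|_\mu+C\frac\nu\mu\zeta^2\|w\|_\nu\le C_2\frac u\mu\|w\|_\mu.$$

*Step 2: finding a shift with $\varphi(\mu)\asymp\lambda$, where $\lambda=C_3u$.*

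Here $C_3$ is a large absolute constant, and the constants in $\asymp$ do not depend on it. We may assume $\lambda\le\sigma/2$. Perform step 1 of Algorithm 5.1. If it does not return, then $\varphi(1)\ge\lambda/6$.

Compute estimates at $\mu=1,\frac12,\frac14,\dots$, with $\alpha=C_2u$, until $\hat\varphi\le\lambda$ or $\mu\le\sigma$. By Lemma 5.1, every shift visited has $\varphi(\mu)\ge\lambda/17$, so these are valid estimates. If $\hat\varphi\le\lambda$, the shift is found.

Otherwise we have reached $\mu_1\in(\sigma/2,\sigma]$ with $\varphi(\mu_1)\ge\lambda/1.03$. Let $x$ and $r$ be the exact solution and residual. For $\mu\le\sigma$,
$$\|x\|/2\le\|x_\mu\|\le\|x\|,\qquad\|r_\mu-r\|=\mu^2\|(A^\dagger)^\top x_\mu\|\le\mu\|x_\mu\|.$$
With $\varrho=\|r\|/\|x\|$, this gives
$$W(\mu)\asymp(\varrho+\mu)\|x\|,\qquad\varphi(\mu)\asymp\frac{\mu^2}{\varrho+\mu}.$$
One call at the shift $\lambda$ determines $W(\lambda)$ to relative accuracy $\theta$. Together with the estimate of $x_{\mu_1}$, it provides a number $\hat\varrho\ge\lambda$ with $\hat\varrho\asymp\varrho+\lambda$.

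Take $\mu=\min(\mu_1,\sqrt{\lambda\hat\varrho})$. Then $\lambda\le\mu\le\hat\varrho$, so $\varphi(\mu)\asymp\mu^2/\hat\varrho\le\lambda$. Either $\mu^2/\hat\varrho=\lambda$ or $\mu=\mu_1$, and in both cases $\varphi(\mu)\asymp\lambda$.

For large $C_3$ we have $C_2u\le\theta\varphi(\mu)$. We compute an estimate at $\mu$, and Lemma 5.3 gives $\eta\le Cu$. By Step 1, the costs of the dyadic shifts form a geometric series with sum $O(\kappa\log(1/u))$, and there are at most four other calls. ∎

## 8. Conclusions

We have studied the structured backward error of matrix-free methods for (1.1), in the model where only products with $A$ and $A^\top$ are inexact.

- For deterministic methods and unrestricted dimension, the attainable backward error has the order of the effective unit roundoff (2.1).
- It is attained by perturbing $A$ alone, with no assumption on rank or conditioning.
- With products of fixed tolerance $u$, full column rank and a known bound $\kappa\ge\|A^\dagger\|$, backward stability takes $O(\kappa\log(1/u))$ products.

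The constants in the proofs are far too large to guide an implementation, and no numerical experiments are reported. Rounding errors in the vector operations are not covered, and the lower bound is not proved for randomized methods.
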